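# Optimal Rates of Asymptotic Regularity for Inconsistent Systems of Individually Solvable Equilibrium and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** Hybrid methods for equilibrium and fixed point problems apply several mappings in turn, and their analysis usually requires a common solution. We assume only that each subproblem is solvable, so the composition may have no fixed point. Consider $m\ge2$ firmly nonexpansive mappings of an infinite-dimensional Hilbert space, each with a fixed point within distance $R$ of the starting point. We prove that the worst-case residual after $n$ sweeps has exact order $Rm^{3/4}(m+n)^{-1/4}$. For metric projections and for proximal mappings, the exact order is $Rm(m+n)^{-1/2}$. These are optimal quantitative forms of Bauschke's zero displacement theorem. Anchoring improves the first rate to $R\sqrt{m/(n+1)}$, which is optimal up to a constant among deterministic methods using $mn$ evaluations. For proximal mappings of convex functions bounded below, we also prove that every step of the sweep converges in norm, even when there is no cycle. This last conclusion fails for two firmly nonexpansive mappings of the plane.

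**Keywords :** system of generalized equilibrium problems; inconsistent feasibility; cyclic projections; asymptotic regularity; gap vectors; hybrid iterative method.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 49J40; 90C25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $A:H\to H$ is *$\delta$-inverse strongly monotone*, where $\delta>0$, if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ for all $x,y$. When $\delta=1$ it is *firmly nonexpansive*. A mapping $S$ is *asymptotically regular* if $S^nx-S^{n+1}x\to0$ for every $x$.

In 2008, Takahashi and Takahashi [1] studied the generalized equilibrium problem for a pair $(G,A)$: find $x\in C$ with
$$G(x,y)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
Its solutions are the fixed points of $T^G_r(I-rA)$, where $T_r^G$ is the resolvent of $G$. Ceng, Petruşel and Wong [2] and Jeong [3] studied the system
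$$\begin{cases}G_1(\bar x,x)+\langle F_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G_2(\bar y,y)+\langle F_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C,\end{cases}\tag{1.2}$$
which is the fixed point problem for $\Gamma=T^{G_1}_{\mu_1}(I-\mu_1F_1)T^{G_2}_{\mu_2}(I-\mu_2F_2)$.

In 2015, Rodjanadid [4] combined these problems with a common fixed point problem for nonexpansive mappings $T_1,\dots,T_N$. With all parameters except $\alpha_n$ held constant, the scheme of [4] is
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta x_n+((1-\beta)I-\alpha_n\mu F)Sx_n,\qquad S=K\,\Gamma\,T_r^G(I-rA).\tag{1.3}$$
Here $K$ is the $K$-mapping of [5], that is, the composition of the mappings $(1-\lambda_i)I+\lambda_iT_i$. Strong convergence is proved in [4] when all the subproblems share a solution. This hypothesis is hard to check and can be destroyed by arbitrarily small changes of the data. We ask what a composition $S=S_m\cdots S_1$ achieves when each factor merely has a fixed point of its own. Then $S$ need not have a fixed point; in the usual terminology, there may be no *cycle*.

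For metric projections, Bauschke, Borwein and Lewis [6] conjectured that $S$ is nevertheless asymptotically regular. Bauschke [7] proved this *zero displacement conjecture* in 2003, and it was extended to firmly nonexpansive and averaged mappings in [8, 9]. Later, Kohlenbach [10] extracted a polynomial rate for projections, and Sipoş [11] obtained a rate for averaged mappings. These papers do not determine the optimal rates. For two projections or proximal mappings, rates follow from the decrease of an objective function; see [12, 13]. For three or more sets, cycles have no variational characterization [14].

A related question from [6] concerns the individual steps of a sweep. They converge when a cycle exists, and also for two proximal mappings [15]. Alwadani, Bauschke, Revalski and Wang [16] used duality to define *gap vectors* in the absence of cycles; see also [17]. We know of no earlier proof that the steps converge when $m\ge3$ and there is no cycle.

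In this paper, we answer both questions. Suppose that $\dim H=\infty$, $m\ge2$, and each factor has a fixed point within distance $R$ of $x_0$. We show that the worst case of $\|x_n-Sx_n\|$ has the following orders, with absolute constants in both directions.

| Factors | Method | Exact order |
|---|---|---|
| firmly nonexpansive | $x_{n+1}=Sx_n$ | $Rm^{3/4}(m+n)^{-1/4}$ |
| projections, or proximal mappings | $x_{n+1}=Sx_n$ | $Rm(m+n)^{-1/2}$ |
| firmly nonexpansive | best deterministic method with $mn$ evaluations | $Rm^{1/2}(n+1)^{-1/2}$ |

For proximal mappings of convex functions bounded below, we prove that the steps converge in norm, and we identify the limit. We then apply the results to (1.2) and (1.3).

The second rate rests on a three-point inequality that survives composition. It is a variant of angle-boundedness [18], and a nonlinear counterpart of the sector condition for products of linear projections [19]. For the third rate we combine our growth estimate with the known analysis of Halpern's iteration [20, 21] and a standard resisting oracle argument, as in [21].

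## 2 Preliminaries

Every bifunction $G:C\times C\to\mathbb R$ below satisfies, for all $x,y,z\in C$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Mixed problems are included by adding $\varphi(y)-\varphi(x)$ to $G$, with $\varphi:C\to\mathbb R$ convex and lower semicontinuous.

**Lemma 2.1** ([22])**.** *For $r>0$ and $x\in H$ there is exactly one $z=T_r^Gx\in C$ with $rG(z,y)\ge\langle x-z,y-z\rangle$ for all $y\in C$. The mapping $T_r^G$ is firmly nonexpansive.*

**Lemma 2.2** ([23])**.**

*(i) If $h:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, then its conjugate $h^*$ is $1/L$-strongly convex, $h(x)-\inf h\ge\|\nabla h(x)\|^2/(2L)$, and*
$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac1{2L}\|\nabla h(y)-\nabla h(x)\|^2.\tag{2.1}$$

*(ii) The proximal mapping of a proper lower semicontinuous convex function $\varphi$ is $I-\nabla h$, where $h$ is convex, $\nabla h$ is $1$-Lipschitz and $\inf h=\inf\varphi$. Metric projections are proximal mappings.*

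*(iii) A firmly nonexpansive mapping from a subset of $H$ into $H$ has a firmly nonexpansive extension to $H$.*

We call $I-\nabla h$ a *gradient step* if $h$ is convex and $\nabla h$ is $L$-Lipschitz with $0<L<2$.

**Definition 2.3.** For $S:H\to H$, put $d=I-S$ and
$$E_S(x,y)=\|x-y\|^2-\|Sx-Sy\|^2,$$
$$[x,y,z]_S=\langle d(x)-d(y),y-z\rangle-\langle d(y)-d(z),x-y\rangle.$$
We say that $S$ has *index* $s>0$ if $\|d(x)-d(y)\|^2\le sE_S(x,y)$ for all $x,y$. We say that it has *angle bound* $\sigma\ge0$ if, for all $x,y,z$,
$$|[x,y,z]_S|\le\sigma\big(E_S(x,y)+E_S(y,z)+E_S(x,z)\big).$$

Expanding the square gives
$$2\langle d(x)-d(y),x-y\rangle=E_S(x,y)+\|d(x)-d(y)\|^2.\tag{2.2}$$
Index $1$ is the same as firm nonexpansiveness. If $T$ is nonexpansive and $0<\lambda<1$, the averaged mapping $(1-\lambda)I+\lambda T$ has index $\lambda/(1-\lambda)$. If $A$ is $\delta$-inverse strongly monotone and $0<r<2\delta$, then $I-rA$ has index $r/(2\delta-r)$. By (2.1), a gradient step has index $L/(2-L)$.

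**Lemma 2.4.** *A gradient step of index $s$ has angle bound $(1+s)/2$. If $G(x,y)+G(y,z)+G(z,x)\le0$ on $C^3$, then $T_r^G$ has angle bound $1/2$.*

*Proof.* Put $a'=d(x)$, $b'=d(y)$, $c'=d(z)$. Let $(a,b,c)$ be $(x,y,z)$ in the first case and $(Sx,Sy,Sz)$ in the second. By convexity or by Lemma 2.1, respectively, both
$$P=\langle a',a-b\rangle+\langle b',b-c\rangle+\langle c',c-a\rangle,\qquad P'=\langle a',a-c\rangle+\langle c',c-b\rangle+\langle b',b-a\rangle$$
are nonnegative. In both cases $[x,y,z]_S=P'-P$. Hence
$$|[x,y,z]_S|\le P+P'=\langle a'-b',a-b\rangle+\langle b'-c',b-c\rangle+\langle c'-a',c-a\rangle.$$
By (2.2), $\langle a'-b',a-b\rangle$ is at most $\frac{1+s}2E_S(x,y)$ in the first case and at most $\frac12E_S(x,y)$ in the second. The other two terms are bounded in the same way. □

From now on, $S=S_m\cdots S_1$, where $S_i:H\to H$ has index $s_i$, and $s=\sum_is_i$. For $x\in H$ define
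$$x^{(0)}=x,\qquad x^{(i)}=S_ix^{(i-1)},\qquad g^i(x)=x^{(i-1)}-x^{(i)}.$$
Thus $g(x)=(g^1(x),\dots,g^m(x))$ lists the *steps* of one sweep, and $d(x)=\sum_ig^i(x)$. On $H^m$ we use the Hilbert norm and the bilinear forms
$$|u|^2=\sum_i\frac{\|u^i\|^2}{s_i},\qquad B(u,v)=\sum_{l<i}\langle u^i,v^l\rangle,\qquad\omega(u,v)=\tfrac12\big(B(u,v)-B(v,u)\big).$$
The Cauchy–Schwarz inequality gives $\sum_i\|u^i\|\le\sqrt s\,|u|$, and so $2|\omega(u,v)|\le s|u||v|$.

**Lemma 2.5.** *We have*
$$|g(x)-g(y)|^2\le E_S(x,y),\tag{2.3}$$
*and $S$ has index $s$. If every $S_i$ has angle bound $\sigma$, then $S$ has angle bound $\sigma+s/2$.*

*Proof.* The first two claims follow from $E_S(x,y)=\sum_iE_{S_i}(x^{(i-1)},y^{(i-1)})$. Put $u=g(x)-g(y)$ and $v=g(y)-g(z)$. Then
$$[x^{(i-1)},y^{(i-1)},z^{(i-1)}]_{S_i}=\Big\langle u^i,y-z-\sum_{l<i}v^l\Big\rangle-\Big\langle v^i,x-y-\sum_{l<i}u^l\Big\rangle.$$
The sum over $i$ equals $[x,y,z]_S-2\omega(u,v)$. By (2.3), $2|\omega(u,v)|\le\frac s2(E_S(x,y)+E_S(y,z))$, and the last claim follows. □

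The next inequality will take the place of a fixed point of $S$.

**Lemma 2.6.** *Let $x_0\in H$. The inequality*
$$\|Sx-x_0\|^2\le\|x-x_0\|^2+D,\qquad\forall x\in H,\tag{2.4}$$
*holds in each of the following cases:*

*(i) $S_ip_i=p_i$ for all $i$, and $D=\sum_is_i\|p_i-x_0\|^2$;*

*(ii) each $S_i=I-\nabla h_i$ is a gradient step with constant $L_i$, each $h_i$ is bounded below, and $D=\sum_i2(h_i(x_0)-\inf h_i)/\min\{1,2-L_i\}$.*

*Whenever (2.4) holds, $\|S^jx_0-x_0\|^2\le jD$ for all $j\ge0$.*

*Proof.* It suffices to treat one factor, with $x_0=0$. Put $w=x-S_ix$.

In case (i), $\|x-w-p_i\|^2+\|w\|^2/s_i\le\|x-p_i\|^2$. Hence
$$\|x-w\|^2-\|x\|^2\le-2\langle w,p_i\rangle-\|w\|^2/s_i\le s_i\|p_i\|^2.$$

In case (ii), write $L=L_i$, $w_0=\nabla h_i(0)$ and $\Delta=h_i(0)-\inf h_i$. By Lemma 2.2(i),
$$\|w\|^2-2\langle w,x\rangle\le2\Delta+\|w\|^2-\frac{\|w\|^2+\|w-w_0\|^2}L\le2\Delta+\frac{L-1}{L(2-L)}\|w_0\|^2,$$
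where the last step maximizes over $w$. Now use $\|w_0\|^2\le2L\Delta$. □

## 3 Main Results

In Theorems 3.1–3.3 we write
$$x_n=S^nx_0,\qquad d_n=x_n-x_{n+1},\qquad r_n=\|d_n\|,\qquad g_n=g(x_n).$$
Since $S$ is nonexpansive, $r_n$ is nonincreasing. Telescoping gives
$$\sum_{k\ge n}E_S(x_k,x_{k+j})\le\|x_n-x_{n+j}\|^2\le\min\{\|x_j-x_0\|^2,\ j^2r_n^2\}.\tag{3.1}$$

Our first theorem also allows approximate fixed points, as in [8, 9, 11].

**Theorem 3.1.** *Let $S_i$ have index $s_i$, and let $p_1,\dots,p_m\in H$. Put $D=\sum_is_i\|p_i-x_0\|^2$ and $\varepsilon=\sum_i\|p_i-S_ip_i\|$. Then*
$$r_n\le2\sqrt D\Big(\frac s{n+1}\Big)^{1/4}+\frac32\varepsilon,\qquad\forall n\ge0.$$

*Proof.* The mapping $S_i+p_i-S_ip_i$ has index $s_i$ and fixes $p_i$. The composition of these mappings differs from $S$ by at most $\varepsilon$ at every point. Thus Lemma 2.6 gives $\|x_j-x_0\|\le\sqrt{jD}+j\varepsilon$.

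For every integer $\ell\ge1$,
$$\ell d_k=(x_k-x_{k+\ell})+\sum_{j=1}^{\ell-1}(d_k-d_{k+j}).$$
By Lemma 2.5 and (3.1), $\sum_k\|d_k-d_{k+j}\|^2\le s\|x_j-x_0\|^2$. Take quadratic means over $k=0,\dots,n$ and put $t=\sqrt{(n+1)/s}$. Minkowski's inequality yields
$$\ell r_n\le\sqrt{\ell D}+\ell\varepsilon+\frac1t\sum_{j=1}^{\ell-1}\big(\sqrt{jD}+j\varepsilon\big).$$
Choose $\ell=\lceil t\rceil$. If $t\le1$, the sum is empty and the claim follows. Otherwise $t\le\ell\le2t$ and $\ell-1<t$, so
$$r_n\le\sqrt D\Big(\frac1{\sqrt\ell}+\frac{2\sqrt\ell}{3t}\Big)+\varepsilon\Big(1+\frac{\ell-1}{2t}\Big)\le\frac{2\sqrt D}{\sqrt t}+\frac32\varepsilon.\qquad\square$$

An angle bound doubles the exponent.

**Theorem 3.2.** *Let each $S_i$ have index $s_i$ and angle bound $\sigma$, and suppose that (2.4) holds. Put $M=1+s+\sigma$. Then*
$$r_n\le20\sqrt{MD/n},\qquad\forall n\ge1.$$
*If moreover $\|x_n\|=o(\sqrt n)$, then $r_n=o(n^{-1/2})$.*

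*Proof.* We may assume $D>0$. Fix $n\ge1$ and define
$$A_j=\sum_{k=n}^{2n-1}\langle d_k,x_k-x_{k+j}\rangle.$$

**Step 1.** We show that
$$A_{2j}\ge2A_j-3Mj^2r_n^2.\tag{3.2}$$
Write $\pi(x,y)=\langle d(x)-d(y),x-y\rangle$. By (2.2), $0\le\pi\le\frac{1+s}2E_S$. Direct expansion gives
$$2\langle d(x)-d(y),y-z\rangle=[x,y,z]_S+\pi(x,z)-\pi(x,y)-\pi(y,z).$$
Apply this to $(x,y,z)=(x_k,x_{k+j},x_{k+2j})$ and sum over $n\le k<2n$. By (3.1), the sums of $E_S(x,y)$, $E_S(y,z)$ and $E_S(x,z)$ are at most $j^2r_n^2$, $j^2r_n^2$ and $4j^2r_n^2$. Since $S$ has angle bound $\sigma+s/2$, we obtain
$$\sum_{k=n}^{2n-1}\langle d_k-d_{k+j},x_{k+j}-x_{k+2j}\rangle\ge-\big(3\sigma+2s+\tfrac12\big)j^2r_n^2.$$
The left side equals $A_{2j}-A_j-A_j'$, where $A_j'$ is the sum defining $A_j$ with its range shifted by $j$. Every summand has absolute value at most $jr_n^2$, so $A_j'\ge A_j-2j^2r_n^2$. This proves (3.2).

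**Step 2.** We derive a recursion for $u_n=r_n\sqrt{n/(MD)}$.

Let $\ell$ be a power of two. Divide (3.2) by $2j$ and sum over $j=1,2,4,\dots,\ell/2$. This gives
$$A_1\le A_\ell/\ell+\tfrac32M(\ell-1)r_n^2.$$
Also $A_1\ge nr_{2n}^2$ and $A_\ell\le nr_n\|x_\ell-x_0\|$.

Take the largest power of two $\ell\ge1$ with $\ell-1\le n/(6M)$. Then $\ell>n/(12M)$. Put $\eta_n=\|x_\ell-x_0\|/\sqrt{\ell D}$, which is at most $1$ by Lemma 2.6. We get
$$r_{2n}^2\le\eta_nr_n\sqrt{12MD/n}+\tfrac14r_n^2,$$
and hence
$$u_{2n}^2\le7\eta_nu_n+\tfrac12u_n^2.\tag{3.3}$$

**Step 3.** Since $u_1\le1$, induction in (3.3) gives $u_{2^k}\le14$ for all $k$. For $2^k\le n<2^{k+1}$, monotonicity of $r_n$ gives $u_n\le\sqrt2\,u_{2^k}<20$.

If $\|x_n\|=o(\sqrt n)$, then $\eta_n\to0$. Taking upper limits in (3.3) gives $u_{2^k}\to0$, and therefore $u_n\to0$. □

We next prove that the steps themselves converge.

**Theorem 3.3.** *Let $S_i=I-\nabla h_i$, where $h_i$ is convex and bounded below and $\nabla h_i$ is $L_i$-Lipschitz with $0<L_i<2$. In particular, the $S_i$ may be projections onto arbitrary nonempty closed convex sets. Then, for every $x_0\in H$,*
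$$\|x_n\|=o(\sqrt n),\qquad r_n=o(n^{-1/2}),\qquad g_n\to v\ \text{ in norm}.$$
*The limit does not depend on $x_0$. It is the unique point of $V=\{u\in H^m:\sum_iu^i=0\}$ at which $J(u)=\sum_ih_i^*(u^i)$ is finite and*
$$B(u-v,v)+J(u)-J(v)\ge0,\qquad\forall u\in V.\tag{3.4}$$

The mixed equilibrium problem (3.4) is a dual problem of the Attouch–Théra type used in [16, 17].

*Proof.* Normalize $\inf h_i=0$ and take $s_i=L_i/(2-L_i)$, so that $\frac1{2L_i}-\frac14=\frac1{4s_i}$. By Lemmas 2.4 and 2.6 and Theorem 3.2, $\|x_n\|=O(\sqrt n)$ and $r_n\to0$.

**Step 1.** We prove a convexity inequality with a skew-symmetric correction. Put
$$q(u)=B(u,u)=\tfrac12\Big\|\sum_iu^i\Big\|^2-\tfrac12\sum_i\|u^i\|^2,\qquad\Psi(x)=\sum_ih_i(x^{(i-1)})+\tfrac12q(g(x)).$$
For every $w\in H^m$,
$$\tfrac12q(w)+\sum_i\frac{\|w^i\|^2}{2L_i}\ge\tfrac14|w|^2.\tag{3.5}$$
Together with Lemma 2.2(i), this shows $\Psi\ge0$.

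Given $x,y$, let $u=g(x)$ and $w=g(y)-g(x)$. Apply (2.1) to $h_i$ at $x^{(i-1)}$ and $y^{(i-1)}$, and sum over $i$:
$$\sum_i\big(h_i(y^{(i-1)})-h_i(x^{(i-1)})\big)\ge\langle d(x),y-x\rangle-B(u,w)+\sum_i\frac{\|w^i\|^2}{2L_i}.$$
Substitute $B(u,w)=\omega(u,u+w)+\frac12(q(u+w)-q(u)-q(w))$ and use (3.5). The result is
$$\Psi(y)-\Psi(x)+\omega(g(x),g(y))\ge\langle d(x),y-x\rangle+\tfrac14|g(y)-g(x)|^2.\tag{3.6}$$

**Step 2.** We show that, for some $v\in H^m$,
$$\frac1n\sum_{k<n}|g_k-v|^2\to0\qquad\text{and}\qquad\frac{\|x_n-x_0\|^2}n\to0.\tag{3.7}$$
Let $\bar g_n$ and $\bar\Psi_n$ be the means of $g_k$ and $\Psi(x_k)$ over $0\le k<n$. Put
$$W_n=\frac1{4n}\sum_{k<n}|g_k-\bar g_n|^2+\frac{\|x_n-x_0\|^2}{2n}.$$
Fix $y$, take $x=x_k$ in (3.6), and use
$$2\langle d_k,y-x_k\rangle=\|x_{k+1}-y\|^2-\|x_k-y\|^2-r_k^2.$$
Average over $k<n$. Since $r_k\to0$ and $\|x_n-y\|^2-\|x_n-x_0\|^2=O(\sqrt n)$, we get
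$$\Psi(y)-\bar\Psi_n+\omega(\bar g_n,g(y))\ge\tfrac14|\bar g_n-g(y)|^2+W_n-o(1).$$
Because $\bar\Psi_n,W_n\ge0$, this shows that $\bar g_n$, $\bar\Psi_n$ and $W_n$ are bounded. Now fix $p$ and average over $y=x_0,\dots,x_{p-1}$. By convexity of $|\cdot|^2$,
$$\bar\Psi_p-\bar\Psi_n+\omega(\bar g_n,\bar g_p)\ge\tfrac14|\bar g_n-\bar g_p|^2+W_n-o(1)\qquad(n\to\infty).\tag{3.8}$$

Every subsequence has a further subsequence along which
$$\bar\Psi_n\to\psi,\qquad\bar g_n\rightharpoonup v,\qquad W_n+\tfrac14|\bar g_n-v|^2\to\Theta\ge0.$$
Let $(\psi,v,\Theta)$ and $(\psi',v',\Theta')$ be two triples obtained in this way. In (3.8), let $n\to\infty$ along the first subsequence, and then $p\to\infty$ along the second. We obtain
$$\psi'-\psi+\omega(v,v')\ge\tfrac14|v-v'|^2+\Theta.$$
Exchange the triples and add. The left sides cancel because $\omega$ is skew-symmetric. Hence $v=v'$ and $\Theta=\Theta'=0$. Thus $\bar g_n\to v$ in norm and $W_n\to0$, which proves (3.7).

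**Step 3.** We show that $g_n\to v$. By (3.7) and Theorem 3.2, $\sqrt n\,r_n\to0$. By (3.7) there are also indices $k_n\in[n,2n)$ with $g_{k_n}\to v$. From (2.3) and (3.1),
$$|g_n-g_{k_n}|\le\sqrt n\Big(\sum_{k\ge n}|g_{k+1}-g_k|^2\Big)^{1/2}\le\sqrt n\,r_n\to0.$$
So $g_n\to v$. Since $d_n\to0$, we have $v\in V$.

**Step 4.** We identify $v$. Since $x_n^{(i-1)}\in\partial h_i^*(g_n^i)$, every $u\in V$ satisfies
$$J(u)\ge J(g_n)-\langle d_n,x_n\rangle-B(u-g_n,g_n).$$
By Steps 2 and 3, $\langle d_n,x_n\rangle\to0$. As $J(0)=0$ and $J$ is lower semicontinuous, $J(v)$ is finite and (3.4) holds.

Let $v'$ be another solution and put $w=v'-v$. The point $v$ minimizes $J+B(\cdot,v)$ on $V$, so strong convexity gives
$$J(v')-J(v)+B(w,v)\ge\sum_i\|w^i\|^2/(2L_i).$$
Exchanging $v$ and $v'$ and adding, we find $\frac12\sum_i\|w^i\|^2=-q(w)\ge\sum_i\|w^i\|^2/L_i$. Since $L_i<2$, it follows that $w=0$. □

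Anchoring gives the exponent $1/2$ without any angle bound.

**Theorem 3.4.** *Let $S$ be nonexpansive and satisfy (2.4). Define $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Sx_n$. Then*
$$\|x_n-Sx_n\|\le\sqrt{D/(n+1)},\qquad\forall n\ge0.$$

*Proof.* Take $x_0=0$. Put $w_n=x_n-Sx_n$ and $\Lambda_n=\frac n2\|w_n\|^2+\langle w_n,x_n\rangle$; compare [20, 21]. We have
$$x_{n+1}-x_n=-w_n-\frac{x_{n+1}}{n+1}=-\frac{x_n+(n+1)w_n}{n+2}.$$
By (2.2), $\langle w_{n+1}-w_n,x_{n+1}-x_n\rangle\ge\frac12\|w_{n+1}-w_n\|^2$. Use the first expression for $x_{n+1}-x_n$ in the product with $w_{n+1}$, and the second in the product with $w_n$. This gives $\Lambda_{n+1}/(n+1)\le\Lambda_n/(n+2)$. Since $\Lambda_0=0$, all $\Lambda_n\le0$. By (2.4),
$$(n+1)\|w_n\|^2\le\|w_n\|^2-2\langle w_n,x_n\rangle\le D.\qquad\square$$

We now show that these rates are optimal in both $n$ and $m$. The symbol $\asymp$ means that the ratio of the two sides lies between positive absolute constants.

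**Theorem 3.5.** *Let $\dim H=\infty$, $m\ge2$, $n\ge0$ and $R>0$. Call $(S_1,\dots,S_m)$ admissible if each $S_i$ is firmly nonexpansive and has a fixed point within distance $R$ of $x_0$.*

*(i) Over all admissible families, $\sup\|S^nx_0-S^{n+1}x_0\|\asymp Rm^{3/4}(m+n)^{-1/4}$.*

*(ii) Over all admissible families of projections, $\sup\|S^nx_0-S^{n+1}x_0\|\asymp Rm(m+n)^{-1/2}$. The same holds for proximal mappings.*

*(iii) Consider deterministic methods that access the factors only through at most $mn$ evaluations in total, and then return a point $w$. Then $\inf\sup\|w-Sw\|\asymp R\sqrt{m/(n+1)}$, where the infimum is over methods and the supremum is over admissible families.*

*Proof.* **Step 1.** For the upper bounds, take $s=m$ and $D=mR^2$, and in (ii) take $\sigma=1$. Apply Theorems 3.1, 3.2 and 3.4, together with $r_n\le r_0\le R\sqrt m$.

For the lower bounds we may assume $m=2p$, since the identity can be added as a factor. In (i) and (ii) we may also assume $n\ge m$, since $r_n$ is nonincreasing. We translate and rescale freely.

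**Step 2.** We prove the lower bound in (i). Let $(e_j)_{j\ge0}$ be orthonormal and put $Ux=\sum_j\langle x,e_j\rangle e_{j+1}$. Let the odd factors be $(I+U)/2$, and let the even factors be the projection $P$ onto $\{x:\langle x,e_0\rangle=R\}$. This family is admissible for $x_0=0$, and $S=Q^p$ with $Q=P\circ\frac{I+U}2$.

For $k\ge1$,
$$Q^{k+1}0-Q^k0=\frac R2\Big(\frac{I+U}2\Big)^{k-1}e_1.$$
The coordinates of this vector are $R/2$ times the distribution of $1+\mathrm{Bin}(k-1,\frac12)$. For $pn\le k<pn+p$, the mean is within $p/2$ of $pn/2$ and the variance is at most $pn/2$. By Chebyshev's inequality, at least $3/4$ of the mass lies within $2\sqrt{pn}$ of $pn/2$. That interval contains at most $5\sqrt{pn}$ integers. Summing over these $k$ and using the Cauchy–Schwarz inequality, we get
$$r_n\ge\frac{3Rp/8}{(5\sqrt{pn})^{1/2}}\ge\frac R6\,p^{3/4}n^{-1/4}.$$

**Step 3.** We prove the lower bound in (ii), working in $\mathbb C^2\times\mathbb R\cong\mathbb R^5\subset H$. Put
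$$\zeta=e^{2\pi\sqrt{-1}/m},\quad b=\frac m{100n},\quad a=\sqrt{\frac m{2\pi b}},\quad u_i=(\sqrt{1-b},\sqrt b\,\zeta^i),\quad t_i=(-1)^i.$$
The projection of $u_{i-1}$ onto $\mathbb Cu_i$ is $\theta u_i$, where $\theta=1-b+b\zeta^{-1}$.

Let $C_i$ be the convex hull of the disc $\{(zu_i,t_i):|z|\le a\}$ and the apex $(au_0,2t_i)$. Each $C_i$ is compact and meets the closed ball of radius $3$ about $x_0=(au_0,1)$. We claim that
$$P_{C_i}(zu_{i-1},t_{i-1})=(\theta zu_i,t_i)\qquad(|z|\le a).$$
The difference of these two points is $\nu=(z(u_{i-1}-\theta u_i),-2t_i)$, which is orthogonal to $\mathbb Cu_i\times\{0\}$. So the projection inequality only needs to be checked at the apex, where
$$\langle\nu,(au_0-\theta zu_i,t_i)\rangle\le a^2\|u_{i-1}-u_i\|\,\|u_0-u_i\|-2\le\frac{4\pi a^2b}m-2=0.$$
This proves the claim. Hence $x_n=(a\theta^{mn}u_0,1)$ and $r_n=a|\theta|^{mn}|1-\theta^m|$.

We have $|\theta|^2=1-b(1-b)|1-\zeta|^2\ge1-4\pi^2b/m^2$. Bernoulli's inequality gives $|\theta|^{2mn}\ge1-4\pi^2/100>\frac12$. The number $\xi=m|1-\theta|=2bm\sin(\pi/m)$ lies in $[4b,2\pi b]$, and $b\le1/100$. The binomial expansion therefore gives $|1-\theta^m|\ge\xi-\xi^2\ge3b$. Thus, with $R=3$,
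$$r_n^2\ge\frac92a^2b^2=\frac{9m^2}{400\pi n}.$$

**Step 4.** We prove the lower bound in (iii). Use the factors of Step 2, with $e_0$ fixed and the other $e_j$ chosen during the run. When the $k$th query point $w_k$ is presented, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $w_1,\dots,w_k$. After the output $w$, choose the remaining $e_j$ orthogonal also to $w$ and to all query points. Then $Uw_k=\sum_{j<k}\langle w_k,e_j\rangle e_{j+1}$ is known when it is needed, so every answer agrees with the final family.

The coordinates $\langle w,e_j\rangle$ and $\langle Sw,e_j\rangle$ vanish for $j>mn+p$. For $x$ with finitely many nonzero coordinates, put $\chi(x)=\frac12\langle x,e_0\rangle+\sum_{j\ge1}\langle x,e_j\rangle$. Then $\chi(Qx)=\chi(x)+R/2$. Therefore
$$\frac{pR}2=\chi(Sw-w)\le\sqrt{mn+p+1}\,\|Sw-w\|\le\sqrt{m(n+1)}\,\|Sw-w\|.\qquad\square$$

We return to the problems of the Introduction.

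**Corollary 3.6.** *Let $A,F_1,F_2:H\to H$ be inverse strongly monotone with constants $\delta,\zeta_1,\zeta_2$, and let $T_1,\dots,T_N:H\to H$ be nonexpansive. Fix $r\in(0,2\delta)$, $\mu_i\in(0,2\zeta_i)$ and $\lambda_i\in(0,1)$. Suppose that (1.1) is solvable for each of the pairs $(G,A)$, $(G_1,F_1)$, $(G_2,F_2)$, and that each $T_i$ has a fixed point. Let $S$ be either $\Gamma$ or the mapping in (1.3).*

*(i) The iterates $x_n=S^nx_0$ satisfy $\|x_n-Sx_n\|=O(n^{-1/4})$.*

*(ii) Suppose also that each bifunction has the form $\varphi(y)-\varphi(x)$, that $A,F_1,F_2$ are gradients of convex functions, and that the $T_i$ are proximal mappings. Then these iterates satisfy $\|x_n-Sx_n\|=o(n^{-1/2})$, and the displacement produced by each subproblem converges in norm.*

*(iii) Let $f:H\to H$ be $\rho$-Lipschitz, and let $F:H\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone. Let $0<\mu<2\eta/\kappa^2$, $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$, $\gamma\ge0$ and $\beta\in[0,1)$. Take $\alpha_n=c/(n+n_0)\le1-\beta$, where $c,n_0>0$ and $c(\tau-\gamma\rho)>\frac12$. Then the sequence (1.3) satisfies $\|x_n-Sx_n\|=O(n^{-1/2})$.*

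*Proof.* By Lemma 2.5, each mapping of the form $T_r^G(I-rA)$ has a finite index, and it has a fixed point by assumption. The same is true of $(1-\lambda_i)I+\lambda_iT_i$. So (2.4) holds, and Theorem 3.1 gives (i).

For (ii), let $p$ be a fixed point of $T_r^G(I-rA)$. Replace $A$ by $A-Ap$ and $\varphi$ by $\varphi+\langle Ap,\cdot\rangle$. The composition is unchanged, and its two factors are now gradient steps that fix $p$. Their potentials therefore attain their minima. Treat the other two pairs in the same way. The factors of $K$ are also gradient steps with fixed points, so Theorem 3.3 applies.

For (iii), put $\nu=\tau-\gamma\rho$ and $a=\|\gamma f(x_0)-\mu Fx_0\|/\nu$. The mapping $I-t\mu F$ is $(1-t\tau)$-Lipschitz for $0<t\le1$; see [4, Lemma 2.15]. With (2.4), this gives
$$\|x_{n+1}-x_0\|\le(1-\nu\alpha_n)\sqrt{\|x_n-x_0\|^2+D}+\nu\alpha_na.$$
By induction, $\|x_n-x_0\|^2\le a^2+nD$. Hence $w_n=\gamma f(x_n)-\mu FSx_n$ is $O(\sqrt n)$. As in [24], comparison of consecutive steps gives
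$$\|x_{n+1}-x_n\|\le(1-\nu\alpha_n)\|x_n-x_{n-1}\|+|\alpha_n-\alpha_{n-1}|\,\|w_{n-1}\|.$$
Thus $b_n=\sqrt n\,\|x_{n+1}-x_n\|$ satisfies
$$b_n\le\Big(1-\frac{\nu c-\frac12+o(1)}n\Big)b_{n-1}+O\Big(\frac1n\Big).$$
Since $\nu c>\frac12$, the sequence $b_n$ is bounded. Finally, $(1-\beta)(x_n-Sx_n)=x_n-x_{n+1}+\alpha_nw_n$, which is $O(n^{-1/2})$. □

Every composition $S_2S_1$ of firmly nonexpansive mappings is a mapping $\Gamma$: take $C=H$, $G_1=G_2=0$, $\mu_i=\zeta_i=1$, $F_1=I-S_2$ and $F_2=I-S_1$. Step 2 of Theorem 3.5 therefore shows that the exponent in Corollary 3.6(i) is optimal for a single system (1.2) in $\ell^2$. The following examples are also instances of (1.2).

**Example 3.7.** The uniform exponent $1/4$ is already optimal in $\mathbb R^3=\mathbb C\times\mathbb R$. Fix $n\ge1$ and put $a=(n+1)^{1/4}$. Choose $\theta\in\mathbb C$ with $\mathrm{Re}(\bar\theta(1-\theta))=0$ and $|1-\theta|=a^{-2}$, so that $|\theta|^2=n/(n+1)$. Define
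$$S_1(z,0)=(\theta z,1)\quad(|z|\le a),\qquad S_1(a,2)=(a,2).$$
Firm nonexpansiveness requires $\langle S_1x-S_1y,(x-S_1x)-(y-S_1y)\rangle\ge0$. This product is $0$ for two points of the disc. For $(z,0)$ and $(a,2)$ it is at least $1-a^2|1-\theta|=0$.

Extend $S_1$ by Lemma 2.2(iii), and let $S_2$ be the projection onto $\mathbb C\times\{0\}$. For $x_0=(a,0)$, the pair is admissible with $R=2$, and
$$r_n=a|1-\theta||\theta|^n\ge e^{-1/2}(n+1)^{-1/4}.$$

**Example 3.8.** Theorem 3.3 does not extend to firmly nonexpansive mappings with fixed points, even in $\mathbb R^2$. Put $\phi(t)=2+\sin(\log t)$ and define
$$S_1(t-1/t,0)=(t,\phi(t))\quad(t>0),\qquad S_1(0,5)=(0,5).$$
This mapping is firmly nonexpansive, because
$$\frac{(t-t')^2}{tt'}\ge(\log t-\log t')^2\ge(\phi(t)-\phi(t'))^2\qquad\text{and}\qquad\phi(t)(5-\phi(t))\ge1.$$
Extend it to $\mathbb R^2$, and let $S_2$ be the projection onto $\mathbb R\times\{0\}$.

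The orbit of the origin is $x_n=(t_n,0)$, where $t_{n+1}-1/t_{n+1}=t_n$. Hence $t_n\to\infty$ and $\log t_{n+1}-\log t_n\to0$. The first step of the sweep is $g_n^1=-(1/t_{n+1},\phi(t_{n+1}))$, and its cluster points fill the whole segment $\{0\}\times[-3,-1]$.
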